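# Edge Potentials from Count Annotations: Lower Bounds for Stationary Tag Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In a count annotation, a worker reports how often some tags occur in a window of $w$ positions. Linear moments learn from such annotations when the tags are independent. We determine what edge potentials cost when the tags form a stationary Markov chain with positive transitions and no input, the number of tags $K$ is fixed, and $w$ is large. If each annotation counts one tag, the minimax squared error for the probability of a repeated-tag bigram is of order $\min\{1,w^{K-2}/n\}$ from $n$ annotations. This holds on every compact set of chains with nonempty interior, and a moment estimator attains it. For $K\ge3$, counting two tags together raises the smallest eigenvalue of the Fisher information from order $w^{2-K}$ to order $w^{-1}$ at almost every chain. For $K\ge5$, however, even counting all tags saves at most one factor of $w$ in minimax risk near the uniform chain. The hardest distinguishable pairs then still need $\Theta(w^{K-2})$ annotations.

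## 1. Introduction

Suppose we want to train a sequence tagger, but our annotators only answer questions such as "how many nouns are in this window?" Raghunathan et al. (2016) showed how to turn these answers into sufficient statistics by solving a linear system. Their method for counts requires the tags to be conditionally independent, which excludes the edge potentials of a chain CRF. How far can this restriction be relaxed?

There are grounds for optimism. Bigram models can be fitted to bags of words (Zhu et al., 2008), and the exact laws of the counts determine a generic stationary chain up to time reversal (Pemmasani, 2026). One might therefore hope that higher moments, or marginal likelihood, would learn edge potentials from polynomially many annotations.

We show that this hope fails already for well-specified, rapidly mixing chains with no input. The reason is that the $k$th cumulant of a long count carries information of order $w^{2-k}$. When tags are counted one at a time, each order supplies only $K$ equations, while the chain has $K(K-1)$ parameters. Some direction is therefore invisible, to leading order, until the $K$th cumulant.

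Section 3 turns this count of equations into an exact minimax rate. Section 4 constructs chains that stay hard when every tag is counted, where there is no shortage of equations. Section 5 gives the order of every eigenvalue of the Fisher information at almost every chain, for any number of tags per annotation. All results are for fixed $K$ and large $w$.

## 2. Setup

**Notation.** We write $\mathbf 1$ for the all-ones vector and $\mathbf e_b$ for a basis vector. For a quantity $f$ that depends on a chain, $\delta f=f(P)-f(Q)$. The constants $c,C,w_0$, and those in $O(\cdot)$ and $\asymp$, may depend on $K$ and on the fixed chains or sets of chains under discussion. They never depend on $w$ or $n$.

**Model.** Let $K\ge2$, and let $\mathcal P$ be the set of $K\times K$ stochastic matrices with positive entries. It has dimension $d=K(K-1)$. The tags $y[1],y[2],\dots$ form a Markov chain with transition matrix $P\in\mathcal P$, started from its stationary law $\pi$. This is a chain CRF with edge potentials $\log P_{ab}$. The input is empty, as in the asymptotic analysis of Raghunathan et al. (2016).

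Our target is a single expected edge feature,
$$\mu(P)=\mathbb P[y[j]=y[j+1]=1]=\pi_1P_{11}.$$
We also use the deviation matrix $Z=\sum_{t\ge0}(P^t-\mathbf 1\pi^\top)$. It satisfies $Z\mathbf 1=0$, $\pi^\top Z=0$ and $Z+\mathbf 1\pi^\top=(I-P+\mathbf 1\pi^\top)^{-1}$.

**Count annotations.** For each of $n$ independent sequences, we draw a uniform set $B$ of $m$ tags. We observe $B$ and the counts $N[b]=|\{j\le w:y[j]=b\}|$ for $b\in B$. By stationarity, the position of the window does not matter. We take $1\le m\le K-1$, since $K-1$ counts determine the last one.

For a compact set $\Theta\subset\mathcal P$, the minimax risk is
$$\mathcal R_m(\Theta)=\inf_{\hat\mu}\sup_{P\in\Theta}\mathbb E_P(\hat\mu-\mu(P))^2 .$$

**Distances.** If $p$ and $q$ are the laws of the counts on $B$ under $P$ and $Q$, put
$$\Delta_B(P,Q)=\sum_\nu\frac{(p(\nu)-q(\nu))^2}{p(\nu)+q(\nu)},$$
and let $\Delta$ be its average over $B$. This is within a factor of two of the squared Hellinger distance between annotations. Testing $P$ against $Q$ thus takes $\Theta(1/\Delta)$ annotations, and Le Cam's two-point method (Tsybakov, 2009, Chapter 2) gives
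$$P,Q\in\Theta,\quad\Delta(P,Q)\le 1/n\quad\Longrightarrow\quad\mathcal R_m(\Theta)\ge c\,(\delta\mu)^2. \tag{1}$$
The Fisher information in direction $u$ is $\mathcal I_w(u)=\lim_{t\to0}2\Delta(P,P+tu)/t^2$.

**Our approach: comparing cumulants.** Put $P_s=P\operatorname{diag}(e^s)$ and $G(\lambda,s)=\pi^\top(\lambda I-P_s)^{-1}\mathbf 1$. Choose $\rho<1$ larger than the modulus of every non-unit eigenvalue of every chain in $\Theta$. For $(P,s)$ in a small complex neighborhood of $\Theta\times\{0\}$, the matrix $P_s$ has one eigenvalue $e^{\Lambda(s)}$ near $1$, and its other eigenvalues lie in $|\lambda|<\rho$. Let $e^{\Gamma(s)}$ be the residue of $G$ at $\lambda=e^{\Lambda(s)}$. Cauchy's formula gives
$$\mathbb E\,e^{s\cdot N}=\pi^\top P_s^w\mathbf 1=e^{w\Lambda(s)+\Gamma(s)}+\operatorname*{avg}_{|\lambda|=\rho}\lambda^{w+1}G(\lambda,s). \tag{2}$$

Shrink the neighborhood so that $|e^\Lambda|\ge\sqrt\rho$. For large $w$, the function $L(s)=\log\mathbb E e^{s\cdot N}$ is then analytic in $(P,s)$ and equals $w\Lambda+\Gamma+O(\rho^{w/2})$. The $k$th cumulant tensor of $N$ is therefore
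$$\kappa_k=w\Lambda_k+\Gamma_k+E_k. \tag{3}$$
Here $\Lambda_k$ and $\Gamma_k$ are $k$th derivatives at $s=0$. Both $E_k$ and its Lipschitz constant in $P$ are exponentially small in $w$.

**Proposition 1 (cumulants control distance).** *Fix a compact $\Theta\subset\mathcal P$, an integer $J\ge2$ and a nonempty proper set $B$ of tags. Let $D^2=\sum_{k=1}^Jw^{-k}\|\delta\kappa_k\|^2$, with the cumulants restricted to $B$. For all $w\ge w_0$ and $P,Q\in\Theta$,*
$$c\min\{1,D^2\}\le\Delta_B(P,Q)\le C\left(D^2+w^{1-J}\|P-Q\|^2\right).$$

Thus a difference in $\Lambda_k$ is worth $w^{2-k}$. A difference in $\Gamma_k$, which records the effect of the window's two ends, is worth $w^{-k}$. Appendix A.1 contains the proof.

## 3. Learning from one tag at a time

Asking about one tag is the lightest form of annotation. For $w=2$ it poses no difficulty: the observation function $K\,\mathbb I[B=\{1\},N[1]=2]$ is unbiased for $\mu$ and has variance at most $K$. Long windows are very different.

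**Theorem 1 (minimax rate, one tag).** *Let $K\ge2$, and let $\Theta\subset\mathcal P$ be compact with nonempty interior. For all $w\ge w_0$ and $n\ge1$,*
$$\mathcal R_1(\Theta)\asymp\min\left\{1,\frac{w^{K-2}}{n}\right\}.$$

The set $\Theta$ can be a small ball around any positive chain, so the lower bound does not come from slow mixing, rare tags or exceptional parameters. It also excludes any sample complexity polynomial in $K$, $w$ and the inverse accuracy. Indeed, given the degree of the polynomial, fix $K$ large enough and the accuracy small enough, and let $w\to\infty$.

### 3.1 What a single count reveals

Define vectors $a_0=\pi$ and $a_j=\operatorname{diag}(Z^j)$ for $j\ge1$. Let $\kappa_{k,b}$ be the $k$th cumulant of $N[b]$.

**Lemma 1 (one vector per order).** *For compact $\Theta\subset\mathcal P$, all $w\ge w_0$ and all $P,Q\in\Theta$,*
$$\sum_{b=1}^K\sum_{k=1}^Kw^{-k}(\delta\kappa_{k,b})^2\asymp\sum_{j=0}^{K-1}w^{1-j}\|\delta a_j\|^2 .$$

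**Lemma 2 (coordinates).** *The map*
$$\varphi(P)=(\pi_1,\dots,\pi_{K-1},\;a_1,\dots,a_{K-2},\;\operatorname{tr}Z^{K-1})\in\mathbb R^d$$
*has a nonsingular Jacobian outside a proper algebraic subset of $\mathcal P$.*

The proofs are in Appendices A.2 and A.3.

To relate these coordinates to $\mu$, let $\sigma_i$ be the $i$th elementary symmetric function of the $K-1$ nonzero eigenvalues of $Z$. By Newton's identities, $\sigma_i$ is $(-1)^{i-1}\operatorname{tr}(Z^i)/i$ plus a polynomial in the traces of lower powers. On the kernel of $\pi^\top$, the inverse of $Z$ is $I-P$. The Cayley–Hamilton theorem on that space gives
$$\sigma_{K-1}(1-P_{11})=\sigma_{K-2}(1-\pi_1)+\sum_{j=1}^{K-2}(-1)^j\sigma_{K-2-j}\,a_j[1]. \tag{4}$$
Since $\sigma_{K-1}$ never vanishes, $\mu$ is a Lipschitz function of $(a_0,\dots,a_{K-1})$ on $\Theta$.

### 3.2 Proof of Theorem 1

**Lower bound.** Choose an interior point $P_0$ of $\Theta$ at which $\varphi$ is a local diffeomorphism. Let $P_t$ be the chain obtained by adding $t$ to the last coordinate of $\varphi$ and fixing the others. Along this curve, $a_0,\dots,a_{K-2}$ are constant. Lemma 1 and Proposition 1 with $J=K$ give
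$$\Delta(P_0,P_t)\le Cw^{2-K}t^2 .$$

The right side of (4) is constant along the curve, and it is nonzero because $P_{11}<1$. Meanwhile $\sigma_{K-1}$ has slope $\pm1/(K-1)$ in $t$. Hence $|\mu(P_t)-\mu(P_0)|\ge c|t|$ for small $t$. Apply (1) with $t^2=c'\min\{1,w^{K-2}/n\}$ for a small constant $c'$.

**Estimation.** We may assume $n\ge2K^2$, since the risk is at most $1$. If some tag receives fewer than $n/(2K)$ annotations, we output $0$. By Chebyshev's inequality this has probability $O(1/n)$.

Otherwise, let $\hat\kappa_{k,b}$ be the unbiased U-statistic for $\kappa_{k,b}$ (Fisher's $k$-statistic). By (3), the variable $(N[b]-w\pi_b)/\sqrt w$ has bounded moments of every fixed order. The $k$-statistics transform under shifts and scalings as cumulants do, so $\operatorname{Var}\hat\kappa_{k,b}\le Cw^k/n$ given the queried tags. We output $\mu(\hat P)$, where
$$\hat P\in\arg\min_{Q\in\Theta}\sum_{b=1}^K\sum_{k=1}^Kw^{-k}\big(\kappa_{k,b}(Q)-\hat\kappa_{k,b}\big)^2 .$$

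At the true chain this objective has expectation $O(1/n)$, and at $\hat P$ it is no larger. The triangle inequality and Lemma 1 give $\mathbb E\|a_j(\hat P)-a_j(P)\|^2\le Cw^{j-1}/n$ for $j\le K-1$. By (4), the risk is $O(w^{K-2}/n)$. ∎

## 4. Learning from all tags at once

When every tag is counted, mixed cumulants become available, and the first three orders already supply at least as many equations as there are parameters. In the worst case, this helps very little.

**Theorem 2 (all tags).** *Let $m=K-1$.*

1. *Any two chains in $\mathcal P$ either have the same count law for every $w$, or satisfy $\Delta\ge cw^{2-K}$ for all large $w$.*
2. *If $K\ge5$, every neighborhood of the uniform chain $\mathbf 1\mathbf 1^\top/K$ contains two chains with $\Delta\asymp w^{2-K}$ for large $w$.*
3. *If $K\ge5$ and the compact set $\Theta\subset\mathcal P$ has the uniform chain in its interior, then $\mathcal R_m(\Theta)\ge c\min\{1,w^{K-3}/n\}$ for all $w\ge w_0$ and $n\ge1$.*

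Parts 1 and 2 show that the largest finite exponent for telling two fixed chains apart is exactly $K-2$. The lower bound of part 3 holds for any rule that chooses $B$ independently of the tags, because discarding counts cannot help.

### 4.1 Two polynomials

For $V=\operatorname{diag}(v)$, define
$$F(v)=\det(I+ZV),\qquad H(v)=\det(Z+\mathbf 1\pi^\top)\det(V+I-P).$$
Both are multiaffine, meaning that they have degree at most one in each variable. We have
$$(Z+\mathbf 1\pi^\top)(V+I-P)=I+ZV+\mathbf 1\pi^\top(V-I).$$
Since $\pi^\top(I+ZV)^{-1}=\pi^\top$, the matrix determinant lemma gives
$$H/F=\pi^\top(V^{-1}+Z)^{-1}\mathbf 1=\pi\cdot v+O(|v|^2). \tag{5}$$

Next let $x=(V+I-P)^{-1}\mathbf 1$. Multiplying $(V+I-P)x=\mathbf 1$ by $Z$ and by $\pi^\top$ gives $(I+ZV)x=(\pi^\top x)\mathbf 1$ and $\pi^\top Vx=1$. Therefore $\pi^\top x=F/H$. With $v=\lambda e^{-s}-\mathbf 1$, this yields
$$G(\lambda,s)=\lambda^{-1}\pi^\top(V+I)x=\lambda^{-1}(1+F(v)/H(v)).$$
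So $F$ and $H$ determine the count laws for all $w$. The pole and its residue satisfy
$$H(v(s))=0,\qquad e^{\Gamma(s)}=\frac{F(v(s))}{\nabla H(v(s))\cdot(\mathbf 1+v(s))},\qquad v(s)=e^{\Lambda(s)}e^{-s}-\mathbf 1. \tag{6}$$

We use the following fact.

> $(*)$ If the lowest homogeneous part of a nonzero multiaffine polynomial $\Xi$ has degree $k\ge2$, then $\Xi(v(s))$ vanishes to order exactly $k$ at $s=0$.

Indeed, the linear part of $v(s)$ maps onto the hyperplane $\pi\cdot v=0$. A form that vanishes on this hyperplane is divisible by $\pi\cdot v$. If the form is multiaffine, the quotient has degree zero in every variable, so the form has degree one.

**Proof of part 1.** We apply Proposition 1 with $J=K$. Omitting one count changes none of the orders below, because the counts sum to $w$. If the stationary laws differ, the first cumulant gives $\Delta\ge c$. Suppose they agree.

If $\delta H\ne0$, its lowest degree $k$ lies in $[2,K]$ by (5). By $(*)$, the function $H_Q(v_P(s))=-\delta H(v_P(s))$ vanishes to order exactly $k$. It is also $O(|\delta\Lambda(s)|)$, because $H_Q(v_Q(s))=0$. Hence $\delta\Lambda_j\neq0$ for some $j\le K$, and $\Delta\ge cw^{2-K}$.

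Now suppose $\delta H=0$, so that $\delta\Lambda=0$. If also $\delta F=0$, all count laws agree. Otherwise, note from (5) that at $v=t\mathbf 1$ the function $H/F$ has value $t$ and gradient $\pi$. Thus $H$ determines $\nabla F(t\mathbf 1)$, and every homogeneous part of $\delta F$ has zero gradient at $\mathbf 1$.

This forces the parts of degrees $1$ and $K$ to vanish. The part of degree $K-1$, written $\sum_ac_a\prod_{b\ne a}v_b$, vanishes too, because $\sum_{a\ne b}c_a=0$ for every $b$. Also $\delta F(0)=0$. So the lowest degree $k$ of $\delta F$ lies in $[2,K-2]$. By (6) and $(*)$ we have $\delta\Gamma_k\ne0$, and $\Delta\ge cw^{-k}\ge cw^{2-K}$. ∎

### 4.2 A hidden circulation

The hard chains differ in the direction of a circulation on tags $1,2,3$. Counts are invariant under time reversal, so this direction can only be detected relative to a second asymmetry. We put the second asymmetry at the far end of a path through all the other tags.

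Let $\ell=K-2\ge3$. Let $X$ be the antisymmetric $\ell\times\ell$ matrix with $X_{12}=X_{23}=X_{31}=1$ and no entries outside the first three rows and columns. Let $\mathcal L$ be the Laplacian of the path $3,4,\dots,\ell$, padded with zeros to size $\ell\times\ell$. For small $\epsilon>0$, $\eta\ge0$ and $|t|$, define
$$M_1=I+\epsilon\mathcal L+\epsilon\mathbf e_\ell\mathbf e_\ell^\top+tX,\qquad M_2=\begin{pmatrix}1&\epsilon\\0&1\end{pmatrix},$$
$$M=(M_1\oplus M_2)+\eta(\mathbf e_\ell\mathbf e_{\ell+1}^\top+\mathbf e_{\ell+1}\mathbf e_\ell^\top).$$
With $\bar P=\mathbf 1\mathbf 1^\top/K$, set
$$Z_t=(I-\bar P)M(I-\bar P),\qquad P_t=I+\bar P-(Z_t+\bar P)^{-1}.$$

The matrix $P_t$ has unit row and column sums, and it tends to $\bar P$ as $\epsilon,\eta,t\to0$. For small parameters it is therefore a positive chain with uniform stationary law and deviation matrix $Z_t$. We compare $P_t$ with $P_{-t}$.

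**Lemma 3 (the two polynomials of the construction).** *For this pair,*
$$\delta H=\frac{2t\eta\,\epsilon^{K-4}}{K}(v_1-v_2)\,v_3\cdots v_K,\qquad\delta F=O(|v|^{K-3}).$$
*If $\eta=0$ and $t\neq0$, then $\delta F$ is nonzero and has lowest degree $K-2$.*

Appendix A.4 contains the computation.

**Proof of part 2.** Take $\eta=0$ and $t\ne0$. Then $\delta\Lambda=0$, and $\delta\Gamma$ vanishes to order exactly $K-2$ by (6) and $(*)$. Proposition 1 with $J=K-1$ gives $\Delta\asymp w^{2-K}$. ∎

**Proof of part 3.** Fix small $\epsilon,\eta>0$. By Lemma 3, equation (6) and the implicit function theorem, $\delta\Lambda=O(|s|^{K-1})$ and $\delta\Gamma=O(|s|^{K-3})$. Also $\|P_t-P_{-t}\|\le C|t|$, so each $\delta\Gamma_k$ is $O(|t|)$. Proposition 1 with $J=K-2$ gives $\Delta\le Cw^{3-K}t^2$.

By the definition of $H$, the number $1-P_{11}$ is the coefficient of $v_2\cdots v_K$ divided by the coefficient of $v_1\cdots v_K$. By Lemma 3, the first coefficient differs between the two chains by a fixed nonzero multiple of $t$. The second is the same for both and is close to $1$. So $|\delta\mu|\ge c|t|$, and (1) finishes the proof. ∎

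## 5. Asymptotic analysis

We now fix a chain and ask how much information one annotation carries. The inverse of the Fisher information $\mathcal I_w$ is the asymptotic variance $\Sigma_{\rm marg}$ of maximum marginal likelihood. This is a local statement, since counts do not distinguish a chain from its time reversal.

**Theorem 3 (spectrum of the Fisher information).** *Fix $P\in\mathcal P$ outside a proper algebraic subset. As $w\to\infty$, the eigenvalues of $\mathcal I_w$ have the following exact orders.*

| Tags per annotation | Order | Number of eigenvalues |
|---|---|---|
| $m=1$ | $w$ | $K-1$ |
| | $w^{-j}$, for each $0\le j\le K-3$ | $K$ |
| | $w^{2-K}$ | $1$ |
| $2\le m\le K-1$ | $w$ | $K-1$ |
| | $1$ | $\binom K2$ |
| | $w^{-1}$ | $\binom{K-1}2$ |

*The Cramér–Rao bound for $\mu$ is of order $w^{K-2}$ if $m=1$, and is $O(w)$ if $m\ge2$.*

At a typical chain, counting a second tag therefore reduces $\|\Sigma_{\rm marg}\|$ by a factor of order $w^{K-3}$. Further tags change only constants. The theorem also limits linear moments directly: when $m=1$, any observation function that is unbiased for $\mu$ has variance $\Omega(w^{K-2})$ at almost every chain.

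*Proof.* A dot denotes the derivative in direction $u$.

Let $m=1$, and suppose the Jacobian of $\varphi$ is nonsingular at $P$. Then $\|\dot\varphi\|\asymp\|u\|$. Proposition 1 with $J=K$ and Lemma 1 give
$$\mathcal I_w(u)\asymp\sum_{j=0}^{K-2}w^{1-j}\|\dot a_j\|^2+w^{2-K}\dot\varphi_d^{\,2}.$$
Here we used $c|\dot\varphi_d|\le\|\dot a_{K-1}\|\le C\|u\|$ and absorbed the remainder $w^{1-K}\|u\|^2$. The Courant–Fischer principle gives the eigenvalues. Section 3.2 showed that $\partial\mu/\partial\varphi_d\ne0$, which gives the Cramér–Rao bound.

Now let $m\ge2$. Every pair of tags lies in $B$ with positive probability. Let $\Lambda_3^{\rm pair}$ collect the entries of $\Lambda_3$ that involve at most two distinct tags. Appendix A.5 proves two facts. The map $P\mapsto(\pi,\Lambda_2)$ has rank $K-1+\binom K2$, and the map $P\mapsto(\pi,\Lambda_2,\Lambda_3^{\rm pair})$ has an injective derivative outside a proper algebraic subset.

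Use Proposition 1 with $J=2$ for the upper bound and $J=3$ for the lower bound. Since $\kappa_1=w\pi$ exactly, the terms $\Gamma_k+E_k$ contribute only $O(w^{-2}\|u\|^2)$. We obtain
$$\mathcal I_w(u)\asymp w\|\dot\pi\|^2+\|\dot\Lambda_2\|^2+w^{-1}\|u\|^2,$$
and Courant–Fischer applies again. ∎

## 6. Related work and discussion

The annotation model and the comparison of moments with marginal likelihood come from Raghunathan et al. (2016). Zhu et al. (2008) fit bigram models to bags of words by EM. Bernstein and Sheldon (2016) give a moment estimator for a different kind of aggregation, in which counts are pooled over individuals and time order is retained.

The closest work is Pemmasani (2026), which characterizes the chains that share an occupation law, building on the principal minor theorem of Chatterjee et al. (2024). The resolvent generating function and the multiaffine polynomial $H$ of Section 4.1 also appear there. That characterization concerns exact equality of laws. Theorem 2 measures how close unequal laws can be, and Theorems 1 and 3 give rates when only some tags are counted.

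Several of our tools are classical. The expansion (2) and the local limit argument follow the spectral method of Nagaev (1957). The principle that long observation intervals hide all but low-order cumulants appears for compound Poisson processes in Duval and Hoffmann (2011) and Duval (2014). Moment matching also produces exponents that grow with model size in Gaussian mixtures (Wu and Yang, 2020). The matrix $R$ in Appendix A.3 is the relative gain array (Johnson and Shapiro, 1986).

Three questions remain. First, for $m\ge2$ and $K\ge5$, we place the minimax exponent for $\mu$ near the uniform chain between $K-3$ and $K-2$ without deciding it. Second, our constants depend on $K$, so the bounds do not cover windows that are short relative to the tag set. Third, the lower bounds constrain every guarantee that allows uninformative inputs, but informative inputs may permit better rates.

## A. Details of the proofs

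### A.1 Proof of Proposition 1

Here $N$ denotes the $m=|B|$ counts on $B$.

**Lower bound.** Let $X=(N-\mathbb E_PN)/\sqrt w$. By (3), its centered moments of each fixed order are bounded under both chains. For any function $f$, Cauchy–Schwarz gives
$$(\mathbb E_Pf-\mathbb E_Qf)^2\le\Delta_B\,(\mathbb E_Pf^2+\mathbb E_Qf^2).$$

If $\|\mathbb E_QX\|>1$, projecting $X$ on that mean gives $\Delta_B\ge c$. Otherwise the moments of $X$ through order $2J$ are bounded, so its moments through order $J$ differ by $O(\sqrt{\Delta_B})$. Cumulants are polynomials in moments, and hence $D^2\le C\Delta_B$.

**Three estimates.** For the upper bound, put $\varepsilon^2=D^2+w^{1-J}\|P-Q\|^2$. Since $\Delta_B\le2$, we may assume $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$.

Given the tags at odd positions, those at even positions are independent and take each value with probability at least $c$. Since $B$ is proper, $\operatorname{Cov}N\succeq cwI$. The third derivatives of $L$ are $O(w)$. So for some $r_0>0$, under either chain and for real $|\tau|,|t|\le r_0$,
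$$\operatorname{Re}L(\tau+it)\le L(\tau)-cw|t|^2. \tag{7}$$

The derivatives of $\delta L$ of order $J+1$ are $O(w\|P-Q\|)$. For $|s|\le 2r_0$, Taylor's theorem therefore gives
$$|\delta L(s)|\le C\varepsilon(1+\sqrt w|s|)^{J+1}. \tag{8}$$

Finally, let $t$ lie in the torus of frequencies with $|t|\ge r_0$, and set $t_b=0$ outside $B$. The sum $\sum_bP_{ab}e^{it_b}P_{bc}$ has terms with different phases. By compactness, $\|P_{\tau+it}^2\|_\infty\le1-c$ for all such $t$ and all small $\tau$. Telescoping $P_s^w-Q_s^w$ at $s=\tau+it$, we get
$$|\mathbb E_Pe^{s\cdot N}|\le Ce^{-cw},\qquad|\mathbb E_Pe^{s\cdot N}-\mathbb E_Qe^{s\cdot N}|\le Ce^{-cw}\|P-Q\|. \tag{9}$$

**Central counts.** Let $\nu$ be a lattice point for which $x=(\nu-\mathbb E_PN)/\sqrt w$ satisfies $|x|\le\log w$. Set
$$\Sigma=\operatorname{Cov}_P(N)/w,\qquad\tau=\Sigma^{-1}x/\sqrt w,\qquad\gamma(x)=w^{-m/2}e^{-x^\top\Sigma^{-1}x/2}.$$
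By Fourier inversion, $p(\nu)$ is the average over the torus of $e^{-s\cdot\nu}\mathbb E_Pe^{s\cdot N}$, where $s=\tau+it$. The same formula holds for $q(\nu)$ with the same $\tau$. Taylor expansion gives
$$L_P(s)-s\cdot\nu=-\tfrac12x^\top\Sigma^{-1}x-\tfrac w2t^\top\Sigma t+O(w|s|^3).$$

For $|t|\le(\log w)/\sqrt w$, the error is $o(1)$, so this range contributes $\asymp\gamma(x)$. The remaining $t$ contribute $o(\gamma(x))$ by (7) and (9), since $|\tau\cdot\nu|=O(\sqrt w\log w)$. Thus $p(\nu)\asymp\gamma(x)$.

A second-order expansion gives $L_Q(\tau)\le L_P(\tau)+C\varepsilon_0(1+|x|^2)+o(1)$. Subtract the two inversion formulas and use $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$. By (7)–(9),
$$|p(\nu)-q(\nu)|\le C\varepsilon(1+|x|)^{J+1}e^{C\varepsilon_0|x|^2}\gamma(x).$$
The contribution of (9) is absorbed because $\|P-Q\|\le\varepsilon w^{(J-1)/2}$ and $\gamma(x)\ge e^{-C\log^2w}$. For small $\varepsilon_0$, the sum of $(p-q)^2/p$ over central $\nu$ is at most $C\varepsilon^2$ times a bounded Gaussian Riemann sum.

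**Remaining counts.** The two means differ by at most $\varepsilon_0\sqrt w$. By Chernoff's bound, the set $|x|>\log w$ has mass $O(e^{-c\log^2w})$ under both chains. The log-likelihood ratio of every tag sequence is $O(w\|P-Q\|)$, so $|p-q|\le Cw\|P-Q\|(p+q)$ pointwise. These counts contribute at most $Cw^2\|P-Q\|^2e^{-c\log^2w}\le C\varepsilon^2$. ∎

### A.2 Proof of Lemma 1

Fix a tag $b$, and put $z=\lambda-1$ and $\theta=e^s-1$ for scalar $s$. We have $(\lambda I-P)^{-1}=\mathbf 1\pi^\top/z+Z(I+zZ)^{-1}$. Near $z=0$, therefore,
$$h(z):=z\,[(\lambda I-P)^{-1}P]_{bb}=(1+z)\Big(\pi_b+\sum_{j\ge1}(-1)^{j-1}a_j[b]z^j\Big)-z .$$
The Sherman–Morrison formula gives
$$G(\lambda,s\mathbf e_b)=\frac1z+\frac{\theta\pi_b}{z\,(z-\theta h(z))}. \tag{10}$$
So $z=e^\Lambda-1$ solves $z=\theta h(z)$, and $e^\Gamma=\pi_b/(h(z)-zh'(z))$.

**Leading terms.** Comparing Taylor coefficients gives $\Lambda_{1,b}=\pi_b$ and, for $k\ge2$,
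$$\Lambda_{k,b}=(-1)^kk!\,\pi_b^{k-1}a_{k-1}[b]+(\text{a polynomial in }a_0[b],\dots,a_{k-2}[b]). \tag{11}$$
Likewise, $\Gamma_{k,b}$ is a polynomial in $1/\pi_b$ and $a_0[b],\dots,a_k[b]$. By Newton's identities and Cayley–Hamilton, every $a_j$ is a polynomial in $\psi=(a_0,\dots,a_{K-1})$.

**Remainder.** We need $E_k$ to be Lipschitz in $\psi$, which is stronger than being Lipschitz in $P$. The function $h$ is rational with denominator $\det(I+zZ)=\sum_i\sigma_iz^i$. The coefficients of its numerator and denominator are polynomials in $\psi$. On $|\lambda|=\rho$, both this denominator and $z$ are bounded away from zero.

By (10), each Taylor coefficient in $s$ of the last term $r(s)$ in (2) thus has size and $\psi$-Lipschitz constant $O(\rho^w)$. Also $r(0)=0$. Since $E_k$ is the $k$th derivative of $\log(1+re^{-w\Lambda-\Gamma})$ at zero,
$$|\delta E_{k,b}|\le Cw^k\rho^w\|\delta\psi\|.$$

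**Comparison.** Let $\xi^2=\sum_{j<K}w^{1-j}\|\delta a_j\|^2$. The system (11) is triangular, and its diagonal is bounded away from zero. Thus $(a_0,\dots,a_{k-1})$ and $(\Lambda_{j,b})_{j\le k,\,b\le K}$ are Lipschitz functions of each other. The weights decrease with the order, so
$$\sum_b\sum_{k\le K}w^{2-k}(\delta\Lambda_{k,b})^2\asymp\xi^2 .$$
The term $\Gamma_{k,b}$ is Lipschitz in the $a_j$ with $j\le\min\{k,K-1\}$. Hence $w^{-k}(\delta\Gamma_{k,b}+\delta E_{k,b})^2\le C\xi^2/w$. The lemma follows from (3) for large $w$. ∎

### A.3 Proof of Lemma 2

The map $\varphi$ is rational, so it suffices to show that its image over complex matrices with $P\mathbf 1=\mathbf 1$ has dimension $d$.

**Reduction to eigenvectors.** Take distinct nonzero $\zeta_2,\dots,\zeta_K$ and an invertible $U$ with no zero in its first column. Put $R_{bi}=U_{bi}(U^{-1})_{ib}$. Scaling the rows of $U$ does not change $R$, so we may scale the first column to $\mathbf 1$. For
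$$P=U\operatorname{diag}(1,1-\zeta_2^{-1},\dots,1-\zeta_K^{-1})U^{-1},$$
we have
$$\pi_b=R_{b1},\qquad1-\pi_b=\sum_{i\ge2}R_{bi},\qquad a_j[b]=\sum_{i\ge2}\zeta_i^jR_{bi}\quad(j\ge1).$$

The value of $\varphi$ determines the first $K-1$ power sums of $\zeta$, and hence $\zeta$ up to order. It then determines $R$ through a Vandermonde system. So $(\zeta,R)\mapsto\varphi$ is finite-to-one. Since $d=(K-1)+(K-1)^2$, it remains to show that $U\mapsto R$ has rank at least $(K-1)^2$ at some invertible $U$. This rank then holds generically, so the condition on the first column is harmless.

**A point of full rank.** Take $U=I+\epsilon Y$, where $Y$ has zero diagonal. For $a\ne b$,
$$R_{ab}=-\epsilon^2Y_{ab}Y_{ba}+\epsilon^3\sum_cY_{ab}Y_{bc}Y_{ca}+O(\epsilon^4).$$
As $\epsilon\to0$, the functions $-(R_{ab}+R_{ba})/(2\epsilon^2)$ and $(R_{ab}-R_{ba})/\epsilon^3$ converge, together with their derivatives in $Y$, to
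$$Y_{ab}Y_{ba}\qquad\text{and}\qquad\sum_c(Y_{ab}Y_{bc}Y_{ca}-Y_{ba}Y_{ac}Y_{cb}).$$

Differentiate these limits at $Y=\mathbf 1\mathbf 1^\top-I$ in a direction $S+A$. Here $S$ is symmetric with zero diagonal, and $A$ is antisymmetric with zero row sums. The derivatives are $2S_{ab}$ and $2\sum_c(A_{ab}+A_{bc}+A_{ca})=2KA_{ab}$. This linear map is injective on a space of dimension $\binom K2+\binom{K-1}2=(K-1)^2$. The rank persists for small $\epsilon\neq0$. ∎

### A.4 Proof of Lemma 3

Write $Z_t=M+f\mathbf 1^\top+\mathbf 1g^\top$, where
$$f=c_0\mathbf 1-M\mathbf 1/K,\qquad g=c_0\mathbf 1-M^\top\mathbf 1/K,\qquad c_0=\mathbf 1^\top M\mathbf 1/(2K^2).$$
These do not depend on $t$. On the first block, $f$ and $g$ coincide and equal a constant vector minus $(\epsilon+\eta)\mathbf e_\ell/K$.

For the two blocks $i=1,2$, let $R_i=(V_i^{-1}+M_i)^{-1}=V_i+O(|v|^2)$ and $d_i=\det(I+M_iV_i)$. Define
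$$x_1=\mathbf 1^\top R_1\mathbf e_\ell,\qquad x_1'=\mathbf e_\ell^\top R_1\mathbf 1,\qquad r_1=\mathbf e_\ell^\top R_1\mathbf e_\ell .$$
Define $x_2,x_2',r_2$ in the same way from $R_2$ and tag $\ell+1$. Replacing $t$ by $-t$ transposes $R_1$. It exchanges $x_1$ and $x_1'$, and it fixes $d_1$, $r_1$ and $\mathbf 1^\top R_1\mathbf 1$.

**The two blocks.** Let $Y=V_1^{-1}+M_1$. The entry $\operatorname{adj}(Y)_{a\ell}$ is a sum over simple paths from $a$ to $\ell$. Each path contributes the product of the entries of $-Y$ along it, times the principal minor on the unused tags. For $a\ge3$ there is one path, and its contribution is even in $t$. For $a=1,2$,
$$\operatorname{adj}(Y)_{1\ell}=\epsilon^{\ell-3}(t^2+tY_{22}),\qquad\operatorname{adj}(Y)_{2\ell}=\epsilon^{\ell-3}(t^2-tY_{11}).$$
Since $Y_{22}-Y_{11}=1/v_2-1/v_1$, we get the first identity below. The second is a $2\times2$ inversion.
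$$d_1(x_1-x_1')=2t\epsilon^{\ell-3}(v_1-v_2)v_3\cdots v_\ell,\qquad d_2(x_2'-x_2)=-\epsilon v_{K-1}v_K. \tag{12}$$

**The polynomial $H$.** By (5), $KH=v_1\cdots v_K\,\mathbf 1^\top\operatorname{adj}(V^{-1}+Z_t)\mathbf 1$. Up to sign, the last factor is the determinant of $V^{-1}+Z_t$ bordered by ones, with a zero in the corner. Row and column operations therefore let us replace $Z_t$ by $M$. The Woodbury formula gives
$$KH=d_1d_2\Big[(1-\eta^2r_1r_2)(\mathbf 1^\top R_1\mathbf 1+\mathbf 1^\top R_2\mathbf 1)+\eta^2(r_2x_1x_1'+r_1x_2x_2')-\eta(x_1x_2'+x_1'x_2)\Big].$$
Hence $K\,\delta H=-\eta\,d_1(x_1-x_1')\,d_2(x_2'-x_2)$. Substituting (12) gives the stated formula.

**The polynomial $F$.** Let $U$ have four columns: the indicator of the first block, $\mathbf e_\ell$, $\mathbf e_{K-1}$ and $\mathbf e_K$. Then $Z_t=(M_1\oplus M_2)+UTU^\top$ for a matrix $T$ independent of $t$. Thus
$$F=d_1d_2\det\big(I+TU^\top(R_1\oplus R_2)U\big).$$
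Changing the sign of $t$ only exchanges $x_1$ and $x_1'$ in this expression. By (12), $\delta F=O(|v|^{K-3})$.

If $\eta=0$, put $R=R_1\oplus R_2$. The rank-two determinant formula gives
$$F=d_1d_2\big[(1+\mathbf 1^\top Rf)(1+g^\top R\mathbf 1)-(\mathbf 1^\top R\mathbf 1)(g^\top Rf)\big].$$
The second product is even in $t$, because $f=g$ on the first block. Let $f^{(2)}$ and $g^{(2)}$ be the restrictions to the second block. Then
$$\delta F=-\frac\epsilon K\,d_1d_2\,(x_1-x_1')\big(g^{(2)\top}R_2\mathbf 1-\mathbf 1^\top R_2f^{(2)}\big).$$
The last factor is $(\epsilon/K)(v_{K-1}-v_K)+O(|v|^2)$. By (12), the lowest degree of $\delta F$ is exactly $K-2$. ∎

### A.5 The information in two counts

Let $K\ge3$. Write $T=Z-\frac12(I-\mathbf 1\pi^\top)=(S+A)\operatorname{diag}(\pi)$, with $S$ symmetric and $A$ antisymmetric. Then $S\pi=A\pi=0$. The triples $(\pi,S,A)$ with these constraints are local coordinates on $\mathcal P$, because $P=I+\mathbf 1\pi^\top-(Z+\mathbf 1\pi^\top)^{-1}$.

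Fix $s\in\mathbb R^K$, and put $f=s-(\pi\cdot s)\mathbf 1$ and $W=\sum_{t\ge1}(P^t-\mathbf 1\pi^\top)$. Below, products of vectors are entrywise and $\pi(\cdot)$ denotes the mean under $\pi$. Expand the second and third moments of $\sum_{j\le w}f(y[j])$, divide by $w$, and let $w\to\infty$. This gives
$$\Lambda_2(s,s)=\pi(f^2)+2\pi(f\,Wf)=2\pi(f\,Tf),$$
$$\begin{aligned}\Lambda_3(s,s,s)&=\pi(f^3)+3\pi(f^2\,Wf)+3\pi(f\,W(f^2))+6\pi(f\,W(f\,Wf))\\&=6\pi(f\,T(f\,Tf))-\tfrac12\pi(f^3).\end{aligned}$$
With $\xi=\operatorname{diag}(\pi)s$, these become
$$\Lambda_2(s,s)=2\xi^\top S\xi,\qquad\Lambda_3(s,s,s)=6\sum_c(\xi_c-\pi_c\mathbf 1^\top\xi)\big[(S\xi)_c^2-(A\xi)_c^2\big]-\tfrac12\pi(f^3).$$

So $(\pi,\Lambda_2)$ is equivalent to $(\pi,S)$ and has rank $K-1+\binom K2$. Given these, $\Lambda_3^{\rm pair}$ determines the cubic $\sum_c(\xi_c-\pi_c\mathbf 1^\top\xi)(A\xi)_c^2$ at every $\xi=\alpha\mathbf e_a+\beta\mathbf e_b$. Its coefficient of $\alpha^2\beta$ minus its coefficient of $\alpha^3$ is
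$$A_{ab}^2-2\sum_c\pi_cA_{ca}A_{cb}. \tag{13}$$

Parametrize $A$ by its entries with $a<b<K$. The constraint $A\pi=0$ determines the rest whenever $\pi_K\neq0$. At the boundary point $\pi=\mathbf e_K$, the functions (13) for $a<b<K$ reduce to $A_{ab}^2$. Their Jacobian is nonsingular when these entries are all nonzero. By continuity it stays nonsingular for some strictly positive $\pi$, and by homogeneity it stays so when $A$ is scaled down.

Take this $\pi$, the matrix $S$ of the independent chain $\mathbf 1\pi^\top$, and a sufficiently small multiple of $A$. The result is a chain in $\mathcal P$ at which $P\mapsto(\pi,\Lambda_2,\Lambda_3^{\rm pair})$ has an injective derivative. The map is rational, so the same holds outside a proper algebraic subset. ∎
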